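# On the distributions that admit a finite convolution formula of hypoexponential type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution function of a positively weighted sum of independent exponential variables is a finite linear combination of rescaled Erlang distribution functions. We ask which other laws have such a formula when the coefficients, the scales and the rescaled functions are all arbitrary. Let $X$ and $Y$ be independent, not almost surely zero, with finite moments of all orders. We prove that one finite list of functions gives a formula for $X+wY$ for infinitely many $w>0$ if and only if both laws belong to the same one of three explicit classes. These classes are built from the exponential, the uniform and the centered normal distribution. For non-negative variables with densities analytic on $[0,\infty)$, no moments are needed and only the matrix-exponential laws remain. Under either hypothesis, we characterize the exponential distribution among non-negative absolutely continuous laws by an exponentially modified Erlang formula with unspecified coefficients, assumed for uncountably many weights.

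## 1 Introduction and main results

Multi-stage models with exponential holding times are tractable because their convolutions can be written in finite terms. Let $X_1,X_2,\ldots$ be independent copies of $X$ and put $S_k=X_1+\cdots+X_k$. If $X\sim{\rm Exp}(\lambda)$, $w>0$, $w\neq1$ and $v=w/(w-1)$, then partial fractions give the *exponentially modified Erlang* formula (see [15], Lemma 1)
$$
\mathsf P(S_n+wX_{n+1}\le x)=v^n\,\mathsf P(wX\le x)-(v-1)\sum_{k=1}^n v^{n-k}\,\mathsf P(S_k\le x).\tag{1}
$$
Every hypoexponential distribution has a similar expansion.

Several converses are known. Arnold and Villaseñor [1] showed that (1) with $n=1$ and $w=1/2$ characterizes the exponential distribution among non-negative variables with a density and a finite mean. Under Cramér's condition, Yanev treated arbitrary distinct positive weights in [14] and the identity (1) in [15]. Rastegar and Roitershtein [13], assuming all moments finite, allowed weights of both signs subject to an algebraic condition. They also showed that another choice of coefficients characterizes the Laplace distribution.

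Each of these results starts from one prescribed identity. The same is true of Pólya's characterization of the normal law [11]; see [2] for recent extensions. In the theory of weakly stable laws [9] the mixing measure is not prescribed, but it is positive and only rescalings of the parent law are mixed. Formulas of a different appearance also exist, for example for weighted sums of uniform variables [5].

*Which distributions have a formula like (1) at all, whatever its ingredients may be?*

Let $X$ and $Y$ be independent, not necessarily identically distributed. We say that $(X,Y)$ has a **finite formula** on a set $W\subset(0,\infty)$ if there are functions $H_1,\ldots,H_N:\mathbb R\to\mathbb R$ such that for every $w\in W$
$$
\mathsf P(X+wY\le x)=\sum_{j=1}^N c_j(w)\,H_j\!\left(\frac{x}{b_j(w)}\right),\qquad x\in\mathbb R,\tag{2}
$$
with some $c_j(w)\in\mathbb R$ and $b_j(w)>0$. No regularity of $H_j$, $c_j$ or $b_j$ is assumed. The $H_j$ may repeat, and they need not be related to $X$ or $Y$.

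We introduce three classes of laws whose moment generating function $A(z)=\mathsf E[e^{zX}]$ is finite near $0$. The sums below are finite, and the $P_j$ are Laurent polynomials.

* **Class $\mathcal E$:** $A$ is rational. On $[0,\infty)$ these are the matrix-exponential laws, possibly with an atom at $0$. They include all phase-type laws (see [4]).
* **Class $\mathcal U$:** $A(z)=\sum_jP_j(z)e^{\lambda_jz}$ with real $\lambda_j$. These laws have bounded support and consist of finitely many atoms and a piecewise polynomial density.
* **Class $\mathcal N$:** $A(z)=\sum_jP_j(z)e^{\lambda_jz^2}$ with $\lambda_j\ge0$. This class contains the finite mixtures of centered normal laws, and every density that is a polynomial times a centered normal density.

**Theorem 1.** *Let $X$ and $Y$ be independent real random variables with finite moments of all orders, neither of them almost surely zero. The following are equivalent.*

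*(a) $(X,Y)$ has a finite formula on some infinite set.*

*(b) $(X,Y)$ has a finite formula for all but finitely many $w>0$, in which the $H_j$ are distribution functions.*

*(c) The laws of $X$ and $Y$ both belong to $\mathcal E$, or both to $\mathcal U$, or both to $\mathcal N$.*

Cramér's condition is thus part of the conclusion. The other customary hypothesis in this subject is analyticity of the density. Under it, moments are not needed.

**Theorem 2.** *Let $X$ and $Y$ be independent and non-negative, with densities that are real analytic on $[0,\infty)$, the endpoint included. Then $(X,Y)$ has a finite formula on an infinite set if and only if both laws are matrix-exponential.*

When the $H_j$ are distribution functions of partial sums, as in (1), only the exponential distribution is left.

**Theorem 3.** *Let $X$ be non-negative and absolutely continuous. Assume that all moments of $X$ are finite, or that its density is real analytic on $[0,\infty)$. Fix $n\ge1$. Then $X$ is exponential if and only if, for uncountably many $w>0$, the law of $S_n+wX_{n+1}$ is a finite linear combination of laws of variables $bS_k$ with $b>0$ and $k\ge1$.*

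The theorem of [15] uses a single weight and the exact coefficients in (1). Theorem 3 uses many weights, but leaves the coefficients, the scales, the indices $k$ and the number of terms free.

Theorem 1 also clarifies the position of the Erlang case among the exponentially modified gamma distributions used for cell cycle times [6]. If $Y$ is exponential and $X$ is gamma, a finite formula on an infinite set exists exactly when the shape parameter is an integer. Likewise, no such formula exists for two lognormal variables or for two non-exponential Weibull variables. By Theorem 2, none exists for two Pareto variables of the second kind (Lomax variables).

Section 2 contains three lemmas, of which Lemma 2 is the main one. The theorems are proved in Section 3. Section 4 discusses the hypotheses.

## 2 Auxiliary results

Let $F_w$ be the distribution function of $X+wY$. We write $\mathbb C[[z]]$, $\mathbb C((z))$ and $\mathbb C(z)$ for formal power series, formal Laurent series and rational functions.

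We use the standard fact that the functions $e^{\varphi(z)}$, for distinct polynomials $\varphi$ with $\varphi(0)=0$, are linearly independent over $\mathbb C(z)$. Hence a finite sum $\sum P_\varphi e^{\varphi}$ with non-zero Laurent polynomials $P_\varphi$ determines its *exponents* $\varphi$ and their coefficients.

We first replace the arbitrary functions $H_j$ by functions as regular as $F_w$. Let $\Gamma$ be the ring of finite formal sums $\sum d_l[t_l]$, where $d_l\in\mathbb R$, $t_l>0$ and $[s][t]=[st]$. It is commutative, and comparison of the largest $t_l$ shows that it has no zero divisors. It acts on functions by $([t]H)(x)=H(x/t)$.

**Lemma 1.** *Suppose that (2) holds on a non-empty set $W$. Then there are $w_1,\ldots,w_r\in W$, a non-zero $\Delta\in\Gamma$ and functions $\tilde H_1,\ldots,\tilde H_N\in\Gamma F_{w_1}+\cdots+\Gamma F_{w_r}$ such that*
$$
\Delta F_w=\sum_{j=1}^Nc_j(w)\,[b_j(w)]\,\tilde H_j,\qquad w\in W.\tag{3}
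$$

**Proof.** Let $\mathbf H$ be the column $(H_j)$ and let $\mathbf u(w)\in\Gamma^N$ be the row $(c_j(w)[b_j(w)])$. Then $F_w=\mathbf u(w)\mathbf H$. Choose a basis $\mathbf u(w_1),\ldots,\mathbf u(w_r)$ of the span of these rows over the fraction field of $\Gamma$, and let $V$ be the matrix with these rows.

The matrix $V$ has a right inverse over the fraction field. Clearing denominators, we get a matrix $U$ over $\Gamma$ and $\Delta\ne0$ with $VU=\Delta I$. Every $\mathbf u(w)$ is a combination of the rows of $V$, so $\mathbf u(w)UV=\Delta\mathbf u(w)$. Therefore (3) holds with
$$
\tilde{\mathbf H}=UV\mathbf H=U(F_{w_1},\ldots,F_{w_r})^{\mathsf T}.\qquad\square
$$

Call $B\in\mathbb C[[z]]$ **elementary** if, for some positive integers $p$ and $M$,
$$
B(\eta^p)=\sum_j\Pi_j(\eta)\,e^{\lambda_j\eta^M},\tag{4}
$$
where the sum is finite, the $\lambda_j\in\mathbb C$ are distinct and the $\Pi_j$ are non-zero Laurent polynomials. The right-hand side converges for all $\eta\neq0$, so an elementary series is entire.

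**Lemma 2.** *Let $A=\sum\alpha_kz^k$ and $B=\sum\beta_kz^k$ be formal power series, neither of them a polynomial. Fix $k_0\ge1$ and complex numbers $g_{jk}$, $1\le j\le N$, $k\ge k_0$. Suppose that for infinitely many $w\in\mathbb C$ there are $c_j,b_j\in\mathbb C$ with*
$$
\sum_{l=0}^k\alpha_{k-l}\beta_lw^l=\sum_{j=1}^Nc_jb_j^k\,g_{jk},\qquad k\ge k_0.\tag{5}
$$
*Then $A$ and $B$ are both rational or both elementary.*

**Proof.** Division of (5) by $w^k$ shows that the hypothesis is symmetric in $A$ and $B$. An elementary series that is not a polynomial is not rational. Hence it suffices to assume that $A$ is not rational and to prove that $B$ is elementary.

We will expand (5) at $w=0$ and obtain a differential equation for $A$. We then replace $A$ by a formal solution at infinity and read off $B$.

*Step 1: expansion at $w=0$.* Regard (5) as a system of polynomial equations in the $c_j$ and $b_j$ over the field $\mathbb C(w)$. Suppose it has no solution in the algebraic closure of this field. By the Nullstellensatz, a finite combination of the equations, with coefficients in $\mathbb C(w)[c,b]$, then reads $1=0$. This excludes complex solutions for all but finitely many $w$, contrary to the hypothesis.

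By Puiseux's theorem, (5) therefore has a solution with $c_j,b_j\in\mathbb C((\tau))$ and $w=\tau^p$. Omit the terms with $b_j=0$ and write
$$
b_j=\kappa_j\tau^{n_j}e^{s_j},\qquad \kappa_j\in\mathbb C\setminus\{0\},\quad n_j\in\mathbb Z,\quad s_j\in\tau\mathbb C[[\tau]].
$$
Absorbing $\kappa_j^k$ into $g_{jk}$, we may take $\kappa_j=1$. There are an integer $i_0$ and polynomials $P_{ij}$ such that
$$
c_je^{ks_j}=\sum_{i\ge i_0}P_{ij}(k)\tau^i .
$$
The right-hand side of (5) equals $\sum_n\tau^{nk}T_{n,k}$, where
$$
T_{n,k}=\sum_{j:\,n_j=n}g_{jk}\,c_je^{ks_j}.
$$

The module $\mathbb C[k]^N$ is Noetherian. So there is $i_1$ such that every row $(P_{i1},\ldots,P_{iN})$ is a $\mathbb C[k]$-linear combination of the rows with $i\le i_1$. Consequently, each $T_{n,k}$ is either zero or has order in $\tau$ between $i_0$ and $i_1$.

Let $k>\max(k_0,i_1,i_1-i_0)$. Suppose that the least $n$ with $T_{n,k}\ne0$ is negative. Then $\tau^{nk}T_{n,k}$ has order at most $nk+i_1<0$. All other terms have order at least $(n+1)k+i_0>nk+i_1$. This is impossible, because the left-hand side of (5) is a polynomial in $\tau$. Thus the terms with $n<0$ vanish for large $k$. The terms with $n>0$ contribute to a given power of $\tau$ for only finitely many $k$.

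Put
$$
J=\{j:n_j=0\},\qquad G_j=\sum_{k\ge k_0}g_{jk}z^k,\qquad \theta=z\frac{d}{dz},\qquad \mathcal S=\mathbb C[[z]]/\mathbb C[z].
$$
We have proved the identity
$$
\sum_{l\ge0}\beta_lw^l\,z^lA=\sum_{j\in J}c_j\,e^{s_j\theta}G_j\tag{6}
$$
between Laurent series in $\tau$ with coefficients in $\mathcal S$. The coefficient of $\tau^i$ on the right is $\sum_{j\in J}P_{ij}(\theta)G_j$. The identity persists if $\tau$ is replaced by a root of $\tau$, so we may replace $p$ by any multiple.

*Step 2: a differential equation.* By (6), $z^lA$ lies in the finitely generated $\mathbb C[\theta]$-module $\sum_j\mathbb C[\theta]G_j\subset\mathcal S$ whenever $\beta_l\neq0$. There are infinitely many such $l$, and the module is Noetherian. Hence there are $d\ge 0$ and polynomials $R_l$ such that the operator
$$
D_0=z^d-\sum_{0\le l<d}R_l(\theta)\,z^l
$$
satisfies $D_0A\in\mathbb C[z]$. This operator is non-zero, since $D_01$ has degree $d$.

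The differential operators $D$ with coefficients in $\mathbb C(z)$ such that $DA\in\mathbb C(z)$ therefore form a non-zero left ideal $\mathcal I$. By Euclidean division it has a single generator $L$. Since $A$ is not rational, $L$ has positive order.

We use Fabry's classical theorem on formal solutions (see [12], Chapter 3). It gives, for every linear differential operator of positive order with rational coefficients, a formal solution at infinity of the form
$$
\hat A=e^{q}z^\gamma a(\xi),\qquad \xi=z^{-1/p},
$$
where $p$ is a positive integer, $\gamma\in\mathbb C$, $q\in\xi^{-1}\mathbb C[\xi^{-1}]$ and $0\ne a\in\mathbb C[[\xi]]$. Take such a solution of $L\hat A=0$. Passing to a common multiple, we use the same $p$ as in Step 1. Every operator in $\mathcal I$ annihilates $\hat A$.

On the space $\mathcal F=e^qz^\gamma\mathbb C((\xi))$, the operator $\theta$ acts on the last factor by
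$$
f\longmapsto(\theta q+\gamma)f-\frac{\xi}{p}\frac{df}{d\xi}.\tag{7}
$$
If $q=0$, this map does not lower the order in $\xi$. The leading term of $z^d\hat A$ then cannot cancel in $D_0\hat A$, although $D_0\in\mathcal I$. Hence
$$
q=\sum_{m=1}^Mq_m\xi^{-m},\qquad M\ge1,\quad q_M\ne0.
$$

*Step 3: transfer of (6) to infinity.* By (7), a non-zero polynomial in $\theta$ of degree $r$ lowers the order in $\xi$ by exactly $rM$, and multiplies the leading coefficient by a fixed non-zero constant. Solving term by term, we see that it is bijective on $\mathcal F$. It is also bijective on $\mathcal S$, since it has only finitely many integer roots. Thus $\mathcal S$ and $\mathcal F$ are vector spaces over the field $\mathbb C(\theta)$.

A $\mathbb C(\theta)$-linear relation among the elements $z^lA\in\mathcal S$ gives, after clearing denominators, an operator in $\mathcal I$. The same relation therefore holds among the $z^l\hat A$. So there is a $\mathbb C(\theta)$-linear map $\iota:\mathcal S\to\mathcal F$ with
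$$
\iota(z^lA)=z^l\hat A,\qquad l\ge0.
$$
Write $\iota(G_j)=e^qz^\gamma f_j(\xi)$, and apply $\iota$ to every coefficient of (6). By Taylor's formula, $e^{s\theta}$ acts, as a power series in $s$, by the substitution $z\mapsto e^sz$. Dividing by $\hat A$ and putting $\eta=\tau/\xi$, we obtain in the field $\mathbb C((\xi))((\tau))$
$$
B(\eta^p)=\sum_{j\in J}h_je^{\omega_j},\tag{8}
$$
where
$$
h_j=c_je^{\gamma s_j}\frac{f_j(e^{-s_j/p}\xi)}{a(\xi)},\qquad
\omega_j=\sum_{m=1}^Mq_m\xi^{-m}\left(e^{ms_j/p}-1\right).
$$
Both $h_j$ and $\omega_j$ lie in $\mathbb C[[\tau,\xi]][\tau^{-1},\xi^{-1}]$. The exponential $e^{\omega_j}$ is defined because $\omega_j$ contains only positive powers of $\tau$.

*Step 4: the part of total degree zero.* Let $\mathbb K$ be the fraction field of $\mathbb C[[\tau,\xi]]$. Call $i,j\in J$ equivalent if $e^{\omega_i-\omega_j}\in\mathbb K$. Sum the terms of (8) over each equivalence class, and delete from $J$ the classes whose sum is zero. Let $T_1,\ldots,T_r$ be the remaining sums. Their logarithmic derivatives in $\tau$ and $\xi$ lie in $\mathbb K$, and no ratio of two of them lies in $\mathbb K$.

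The $T_i$ are linearly independent over $\mathbb K$. Indeed, a shortest relation, divided by one of its terms, would read $1+U_1+\cdots+U_m=0$, where each $U_i\notin\mathbb K$ has logarithmic derivatives in $\mathbb K$. Applying $\partial_\tau$ or $\partial_\xi$ gives a shorter relation, which must be trivial. Then $U_1\in\mathbb C$, a contradiction.

The derivation $\delta=\tau\partial_\tau+\xi\partial_\xi$ annihilates the left-hand side of (8), and $\delta T_i\in\mathbb KT_i$. By independence, $\delta T_i=0$ for all $i$. For $j\in J$, write the sum over its class as $he^{\omega_j}$ with $0\ne h\in\mathbb K$. Then
$$
\delta\omega_j=-\delta h/h .
$$

Let $\nu$ be the valuation on $\mathbb K$ that assigns to a power series its least total degree in $\tau$ and $\xi$. The derivation $\delta$ multiplies each monomial by its total degree. Writing $h$ as a quotient of power series, we get $\nu(\delta h/h)\ge0$, and so $\nu(\delta\omega_j)\ge0$.

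If $s_j\neq0$ has leading term $\sigma\tau^m$, then the only monomial of least total degree in $\omega_j$ is $(M/p)q_M\sigma\,\tau^m\xi^{-M}$. Therefore $m\ge M$. In all cases,
$$
\omega_j=\lambda_j\eta^M+\omega_j^+,\qquad\lambda_j\in\mathbb C,
$$
where $\omega_j^+$ contains only monomials of positive total degree, finitely many in each degree.

It follows that the total degrees in $h_je^{\omega_j^+}$ are bounded below, with finitely many monomials in each degree. In particular, its part of total degree zero is a Laurent polynomial $\Pi_j(\eta)$. Taking the part of total degree zero in (8) and collecting equal $\lambda_j$, we obtain (4). $\square$

The next lemma uses positivity in the way familiar from Marcinkiewicz's theorem [7].

**Lemma 3.** *Let $Y$ have finite moments of all orders, with $\mathsf P(Y=0)<1$, and let $B=\sum\mathsf E[Y^k]z^k/k!$ be elementary. Then $B(z)=\mathsf E[e^{zY}]$ for all $z$, and*
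$$
B(z)=\sum_jQ_j(z)e^{\lambda_jz^\rho},\qquad\rho\in\{1,2\},
$$
*with non-zero Laurent polynomials $Q_j$ and distinct $\lambda_j\in\mathbb C$. At least one $\lambda_j$ is real and non-zero.*

**Proof.** Since $B$ is entire, $\mathsf E[\cosh(tY)]<\infty$ for all real $t$. Hence $B(z)=\mathsf E[e^{zY}]$ and
$$
|B(z)|\le B(\operatorname{Re}z).\tag{9}
$$
In (4), put $\rho=M/p$ and let $\lambda_1$ have the largest modulus $\Lambda$. All even moments of $Y$ are positive, so $B$ is not a polynomial and $\Lambda>0$. We have
$$
\log|B(z)|\le\Lambda|z|^\rho+O(\log(2+|z|)).\tag{10}
$$

On every ray on which $\lambda_1\eta^M>0$, the first term of (4) dominates, and $\log|B(\eta^p)|\sim\Lambda|\eta|^M$. If $\eta^p$ has argument $\phi$ on this ray, then (9) and (10) give $1\le|\cos\phi|^\rho$. So $\eta^p$ is real.

These rays are spaced by $2\pi/M$. Therefore $2\pi p/M\in\pi\mathbb Z$, that is, $2/\rho$ is an integer. Also $\rho\ge1$, because $\mathsf E[\cosh(tY)]$ grows at least exponentially. Thus $\rho\in\{1,2\}$. Since $\lambda_1z^\rho>0$ for some real $z$, the number $\lambda_1$ is real.

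Finally, the substitution $\eta\mapsto e^{2\pi i/p}\eta$ fixes $\eta^p$ and $\eta^M$. It therefore fixes each $\Pi_j$, which is thus a Laurent polynomial in $\eta^p$. $\square$

## 3 Proofs of the theorems

**Proof of Theorem 1.** Clearly (b) implies (a).

*(a) implies (c).* Put $\alpha_k=\mathsf E[X^k]/k!$ and $\beta_k=\mathsf E[Y^k]/k!$. The series $A$ and $B$ with these coefficients are not polynomials.

The functional $m_k(F)=\int x^k\,dF(x)/k!$ is defined on all functions occurring in (3), and $m_k([b]F)=b^km_k(F)$. Write $\Delta=\sum d_l[t_l]$ with distinct $t_l$ and non-zero $d_l$. The number $\Delta_k=\sum d_lt_l^k$ is non-zero for large $k$. Applying $m_k$ to (3), we obtain (5) with $g_{jk}=m_k(\tilde H_j)/\Delta_k$.

By Lemma 2, $A$ and $B$ are both rational or both elementary. In the first case they converge near $0$, and both laws belong to $\mathcal E$. In the second case Lemma 3 gives
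$$
A=\sum_iP_ie^{\varphi_i},\qquad B=\sum_lQ_le^{\psi_l},\qquad \varphi_i=\lambda_iz^{\rho'},\quad\psi_l=\mu_lz^{\rho},
$$
with $\rho,\rho'\in\{1,2\}$. For all but finitely many $w$, the polynomials $\varphi_i+w^\rho\psi_l$ are distinct. They are then exactly the exponents of $C_w(z)=A(z)B(wz)$.

Call $\varphi(z)$ and $\varphi(bz)$, $b>0$, *similar*, and take moment generating functions in (3). Every exponent on the right is similar to an exponent of one of $C_{w_1},\ldots,C_{w_r}$. So only finitely many similarity classes occur there as $w$ varies.

The left-hand side is $\sum d_lC_w(t_lz)$. Every non-zero class that occurs in $C_w$ also occurs in this sum. To see this, take the member $\varphi(bz)$ of the class in $C_w$ with the largest $b$, and take the largest $t_l$. The resulting term cannot cancel. Hence the polynomials $\varphi_i+w^\rho\psi_l$, $w\in W$, fall into finitely many similarity classes.

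Suppose that some $\varphi_i$ and $\psi_l$ are linearly independent over $\mathbb R$. Then
$$
b^{\rho'}\varphi_i+(bw)^\rho\psi_l=\varphi_i+(w')^\rho\psi_l
$$
forces $b=1$ and $w=w'$. Different weights thus give different classes, which is impossible since $W$ is infinite.

So every non-zero $\varphi_i$ is a real multiple of every non-zero $\psi_l$. By the last assertion of Lemma 3, $\rho=\rho'$ and all $\lambda_i$, $\mu_l$ are real. If $\rho=1$, both laws belong to $\mathcal U$. If $\rho=2$, a negative $\lambda_i$ or $\mu_l$ would make $A$ or $B$ unbounded on the imaginary axis. Hence both laws belong to $\mathcal N$.

*(c) implies (b).* We work on the imaginary axis. It suffices to write $A(z)B(wz)$ as a combination of boundedly many terms $G(bz)$, $b>0$, where $G$ runs through a fixed finite set of transforms of finite complex measures. Indeed, each such measure is a combination of four probability measures, and we can then take real parts.

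In class $\mathcal E$, the rational functions $A$ and $B$ are bounded on the imaginary axis. So they have no poles there and are finite at infinity. For all but finitely many $w$, $A(z)$ and $B(wz)$ have no common pole. Their product is then a combination of
$$
1,\qquad(1-z/\zeta)^{-k},\qquad(1-wz/\zeta')^{-k},
$$
where $\zeta$ and $\zeta'$ are poles of $A$ and $B$, and $k$ does not exceed the order of the pole. The function $(1-z/\zeta)^{-1}$ is the transform of $\zeta e^{-\zeta x}\mathbf 1_{x>0}$ if $\operatorname{Re}\zeta>0$, and of $-\zeta e^{-\zeta x}\mathbf 1_{x<0}$ if $\operatorname{Re}\zeta<0$. Its powers are transforms of convolution powers, which settles this case.

In classes $\mathcal U$ and $\mathcal N$, the product is a combination of boundedly many terms $(bz)^kf(bz)$, with $|k|$ bounded and $b>0$. Here $f\in\{1,e^z,e^{-z}\}$ in class $\mathcal U$, and $f\in\{1,e^{z^2}\}$ in class $\mathcal N$.

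In class $\mathcal U$ no positive $k$ occurs. Indeed, on the imaginary axis the coefficient of the highest power of $z$ in $A$ is a non-zero trigonometric sum, which does not tend to zero, while $A$ is bounded. The same applies to $B$. In class $\mathcal N$, the function $z^ke^{z^2}$ with $k\ge0$ is, up to sign, the transform of a derivative of a normal density.

For $k=-m<0$, write $f(z)=\mathsf E[e^{zZ}]$. By Taylor's formula, $z^{-m}f(z)$ differs by a Laurent polynomial from
$$
\frac1{(m-1)!}\int_0^1(1-u)^{m-1}\,\mathsf E\left[Z^me^{uzZ}\right]du,
$$
which is the transform of a finite signed measure. We thus obtain the required representation up to a Laurent polynomial. That Laurent polynomial is bounded on the imaginary axis, so it is a constant, the transform of a multiple of the point mass at $0$. $\square$

**Proof of Theorem 2.** Sufficiency is contained in Theorem 1. For necessity, expand for small $x\ge0$
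$$
\mathsf P(X\le x)=\sum_{k\ge1}\alpha_k\frac{x^k}{k!},\qquad \mathsf P(Y\le x)=\sum_{k\ge1}\beta_k\frac{x^k}{k!}.
$$
Put $\alpha_0=\beta_0=0$, $A=\sum\alpha_kz^k$ and $B=\sum\beta_kz^k$. A distribution function vanishing at $0$ cannot be a polynomial on $[0,\infty)$. By analyticity, $A$ and $B$ are therefore not polynomials.

Now let $m_k(F)=F^{(k)}(0+)$. Then $m_k([b]F)=b^{-k}m_k(F)$, and termwise convolution gives
$$
m_k(F_w)=\sum_{l=0}^k\alpha_{k-l}\beta_lw^{-l}.
$$
As before, (3) yields (5), now with $1/w$ and $1/b_j$ in place of $w$ and $b_j$. By Lemma 2, $A$ is rational or elementary.

In either case $|\alpha_k|$ grows at most exponentially, so the expansion of $\mathsf P(X\le x)$ is valid on all of $[0,\infty)$. Termwise integration and analytic continuation give
$$
\Phi(t):=\mathsf E[e^{-tX}]=A(1/t),\qquad\operatorname{Re}t>0.
$$
If $A$ is rational, $X$ is matrix-exponential. It remains to exclude an elementary $A$.

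Suppose $A(\eta^p)=\sum\Pi_j(\eta)e^{\lambda_j\eta^M}$. This function is bounded in the sector $|\arg\eta|<\pi/(2p)$. If a non-zero $\lambda_j$ had $\operatorname{Re}\lambda_j\ge0$, the sector would contain a ray on which the numbers $\operatorname{Re}(\lambda_i\eta^M)$ are distinct and the largest is positive. The function would be unbounded on that ray. Hence $\operatorname{Re}\lambda_j<0$ whenever $\lambda_j\ne0$.

Let $\Pi_0$ be the coefficient of the zero exponent, or $0$ if that exponent is absent. It is invariant under $\eta\mapsto e^{2\pi i/p}\eta$, so $\Pi_0(t^{-1/p})$ is a Laurent polynomial in $t$. The other terms of $\Phi(t)$ tend to zero, together with all their derivatives, as $t\downarrow0$. Since $\Phi$ is bounded, $\Pi_0(t^{-1/p})$ is a polynomial. Therefore, for large $k$,
$$
\mathsf E[X^k]=\lim_{t\downarrow0}(-1)^k\Phi^{(k)}(t)=0,
$$
which is impossible. The same argument applies to $Y$. $\square$

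**Proof of Theorem 3.** An exponential variable has the stated property by (1). Conversely, one finite list of indices $k_1,\ldots,k_N$ serves for uncountably many $w$. So $(S_n,X_{n+1})$ has a finite formula on an uncountable set $W$.

Both hypotheses on $X$ pass to $S_n$. For analyticity, this follows from
$$
(f*g)(x)=x\int_0^1f(ux)\,g((1-u)x)\,du .
$$
By Theorem 1 or Theorem 2, the law of $X$ belongs to $\mathcal E$, $\mathcal U$ or $\mathcal N$. The function $A(z)=\mathsf E[e^{zX}]$ tends to $0$ as $z\to-\infty$, which excludes $\mathcal N$. For $w\in W$ we have
$$
A(z)^nA(wz)=\sum_jc_jA(b_jz)^{k_j},\tag{11}
$$
where, after collecting terms, the pairs $(b_j,k_j)$ are distinct and $c_j\ne0$.

*Class $\mathcal U$.* As shown in the proof of Theorem 1,
$$
A(z)=\sum_{i=0}^Dz^{-i}T_i(z),\qquad T:=T_D\neq0,
$$
where each $T_i$ is a linear combination of exponentials $e^{\lambda z}$. We call these $\lambda$ its *frequencies*. They are non-negative, because $A$ is bounded on the negative axis.

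Since $X$ is not discrete, $D\ge1$. Since $A$ is entire, $T(0)=0$. So $T$ has frequencies $0\le\lambda_0<\cdots<\lambda_s$ with $s\ge1$. Let $\mathbb F$ be the countable field that they generate, and choose $w\in W\setminus\mathbb F$.

Let $k=\max k_j$. The coefficient of $z^{-kD}$ on the right of (11) is
$$
\sum_{j:\,k_j=k}c_jb_j^{-kD}T(b_jz)^k .
$$
It is non-zero, because its largest frequency cannot cancel. Comparing the lowest powers of $z$ in (11), we get $k=n+1$ and
$$
T(z)^nT(wz)=\sum_jc_j'\,T(b_jz)^{n+1},\tag{12}
$$
with distinct $b_j$ and non-zero $c_j'$.

Define the *spread* of an exponential sum as the ratio of its largest to its smallest positive frequency. Split the positive frequencies in (12) according to the cosets of $\mathbb F\cap(0,\infty)$ in the multiplicative group $(0,\infty)$. Each term on the right contributes to one coset only. Within a coset, the largest and the smallest positive frequency cannot cancel. Hence every non-zero part of (12) has spread at least that of $T^{n+1}$.

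The frequencies on the left are the distinct numbers $\sigma+w\lambda_i$, where $\sigma$ is a frequency of $T^n$. Two positive ones lie in the same coset exactly when the pairs $(\sigma,\lambda_i)$ are proportional. Consider the part that contains $n\lambda_0+w\lambda_s$.

* If $\lambda_0>0$, this part has a single frequency, so its spread is $1$. The spread of $T^{n+1}$ is $\lambda_s/\lambda_0>1$.
* If $\lambda_0=0$, its frequencies are $w\lambda_1,\ldots,w\lambda_s$, so its spread is $\lambda_s/\lambda_1$. The spread of $T^{n+1}$ is $(n+1)\lambda_s/\lambda_1$.

Both cases are contradictory, so class $\mathcal U$ is excluded.

*Class $\mathcal E$.* The rational function $A$ satisfies $A(0)=1$ and $A(\infty)=0$, so it has a pole. Let $\mathbb G$ be the countable multiplicative group generated by the moduli of its poles. Take any $w\in W\setminus\mathbb G$ such that $A(w\zeta)A'(w\zeta)\neq0$ for every pole $\zeta$. Only countably many $w$ are excluded.

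Let $R$ be the sum of the terms of (11) with $b_j\in\mathbb G$. All poles of $R$ have modulus in $\mathbb G$. At points with modulus in $\mathbb G$, both $A(wz)$ and the remaining terms on the right of (11) are regular. Hence $R$ has the same poles as $A^n$, with the same orders.

Let $r$ be the highest order of a pole of $A$, and let $\mathcal Z$ be the set of poles of order $r$. Let $\zeta'$ and $\zeta''$ be points of $\mathcal Z$ of largest and smallest modulus. Let $k$ be the largest $k_j$ in $R$, and let $b'$ and $b''$ be the smallest and largest $b_j$ among the terms of $R$ with $k_j=k$.

At each of the points $\zeta'/b'$ and $\zeta''/b''$, exactly one term of $R$ has a pole of order $kr$. No term has a pole of higher order anywhere. Therefore $k=n$, and both points belong to $\mathcal Z$. This gives $b'\ge1$ and $b''\le1$, so $b'=b''=1$.

Thus $R$ is the sum of a term $cA^n$ and of terms whose poles have order at most $(n-1)r$. By (11), $A(z)^n(A(wz)-c)$ has a pole of order at most $(n-1)r$ at each $\zeta\in\mathcal Z$. So $A(wz)-c$ vanishes there to order at least $r$. Since $A'(w\zeta)\ne0$, we get $r=1$. Hence all poles are simple, and $A(w\zeta)=c$ for each of them.

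For any two poles $\zeta_1$ and $\zeta_2$, we now have $A(w\zeta_1)=A(w\zeta_2)$ for infinitely many $w$, and therefore identically in $w$. Differentiation at $w=0$ gives $\zeta_1\mathsf E[X]=\zeta_2\mathsf E[X]$, so $\zeta_1=\zeta_2$. Thus $A$ has a single simple pole, and $A(z)=\lambda/(\lambda-z)$ with $\lambda=1/\mathsf E[X]$. $\square$

## 4 Concluding remarks

The characterizations in [1], [13], [14] and [15] identify a distribution from a given convolution identity. Theorem 1 determines all pairs of non-zero variables with finite moments for which any identity of the form (2) holds for infinitely many weights. In particular, a formula for one infinite sequence of weights implies a formula for all weights with finitely many exceptions.

The set $W$ has to be infinite. For a finite set one can always use the functions $F_w$, $w\in W$, as the $H_j$.

No finite number of moments suffices in Theorem 1. Up to scale, Student's distribution with $2r+1$ degrees of freedom has characteristic function $P(|t|)e^{-|t|}$, where $P$ is a polynomial of degree $r$ (see [3]). For two independent copies, the characteristic function of $X+wY$ is a combination of the functions $|bt|^ke^{-|bt|}$ with $b=1+w$ and $0\le k\le2r$. Each $|t|^ke^{-|t|}$ is the Fourier transform of an integrable function. Hence (2) holds for all $w>0$, although this law has $2r$ finite moments and belongs to none of the three classes. An example with one normal and one heavy-tailed summand is given by the convolution-mixture theorem in [8].

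Analyticity at the origin cannot be dropped from Theorem 2, or from the second alternative in Theorem 3. For $0<\alpha<1$, the Mittag-Leffler law with Laplace transform $1/(1+t^\alpha)$ (see [10]) has a density analytic on $(0,\infty)$. It satisfies (1) with $v=w^\alpha/(w^\alpha-1)$.

Two questions remain open here. The first is to classify the heavy-tailed pairs that have a finite formula. The second is to allow translations as well as rescalings in (2). The answer to the second must differ from Theorem 1, since a finitely supported $Y$ then has a formula with every $X$.
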